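# A Short Convergence Proof for the Tits–Zhou Interior Point Algorithm for Nondegenerate Linear and Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the two convergence theorems of Tits and Zhou for their interior point algorithm. Neither the algorithm nor the assumptions are changed. If the solution set is nonempty and bounded, and the active constraints are linearly independent at every feasible point, then the iterates approach the solution set from any strictly feasible start. If in addition second order sufficiency and strict complementarity hold, and the optimal multipliers do not exceed the algorithm's cap, then the primal-dual iterates converge Q-quadratically. Both results are derived from one lemma, which says where a dual iterate can approach zero.

**Keywords:** Interior point methods, convex quadratic programming, multiplier function, global convergence, quadratic convergence.

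## 1 Introduction

In 1993, A.L. Tits and J.L. Zhou [1] adapted an iteration of Herskovits [2] (see also [3]) to linear and convex quadratic programming. Their algorithm computes the Newton direction for the equalities in the Karush-Kuhn-Tucker (KKT) conditions. It shortens the primal step to stay strictly feasible, and it clips or resets the dual variables to keep them positive. Assuming a nonempty bounded solution set and linearly independent active constraints, they proved convergence to the solution set [1, Theorem 3.7]. Assuming also second order sufficiency, strict complementarity and a large enough cap on the dual variables, they proved a Q-quadratic rate [1, Theorem 3.11].

The proof in [1] has three stages. Nested subsequence arguments first show that limit points are stationary. A study of the geometry and connectedness of the limit set then shows that non-optimal limit points would all have the same multiplier vector. Finally, convergence of the dual variables is established and a general result on perturbed Newton iterations is applied. Related algorithms were later analyzed for indefinite problems [4] and with constraint reduction [5–7]. As far as we know, those analyses keep the same overall plan.

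In this paper both theorems are proved in a different order. We begin by showing that a component of the dual iterate stays away from zero unless the primal iterates cluster at a *solution* where the corresponding multiplier vanishes. This exception cannot occur if global convergence fails. Under the assumptions of the rate theorem, it cannot occur for an active constraint either. In both situations the relevant linear systems are therefore uniformly invertible along the *whole* sequence. Global convergence then follows by watching one scalar multiplier estimate change sign, and the rate follows from one exact identity.

Several ingredients are borrowed, although each is proved here. From [1] come the descent property, Lemma 3.1(ii), the computation behind Lemma 3.2, the use of the reset test to obtain nonnegative multipliers, and the observation that a negative multiplier estimate makes its slack grow. The function $\Lambda$ below is a variant of the multiplier function of Glad and Polak [8] (see also [9]). Deducing optimality from the limiting behavior of dual estimates is a familiar strategy for affine scaling methods [10, 11], and our crossing argument is the scalar case of Ostrowski's observation on sequences with vanishing increments [12]. Lemma 3.5(ii) is a variant of a result that [1] attributes to McCormick [13]. The identity used for the rate expresses the well-known bilinearity of the complementarity conditions. Three routine proofs are placed in the appendix.

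## 2 Problem Definition and Algorithm Statement

Let $H$ be symmetric positive semidefinite, possibly zero, and let $A$ have rows $a_i$, $i\in I=\{1,\dots,m\}$. The problem is

$$
(P)\qquad \text{minimize } f(x)=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad s(x):=b-Ax\ge 0 .
$$

Write $S$ for the feasible set, $S^*$ for the solution set, and $I(x)=\{i: s_i(x)=0\}$. As in [1], call $x\in S$ *stationary*, with *multiplier vector* $\lambda$, if

$$
\nabla f(x)+A^T\lambda=0,\qquad s_i(x)\lambda_i=0\quad\forall i\in I. \tag{1}
$$

No sign is imposed on $\lambda$. By the KKT theorem, a point $x\in S$ is in $S^*$ exactly when (1) holds with some $\lambda\ge0$.

The standing assumptions are those of [1].

**Assumption A1.** There is an $x$ with $s(x)>0$.

**Assumption A2.** The set $S^*$ is bounded and not empty.

**Assumption A3.** At each $x\in S$, the rows $a_i$, $i\in I(x)$, are linearly independent.

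Here is the algorithm of [1], written in terms of the slacks $s^k=s(x^k)$.

**Algorithm A.**

*Parameters.* $\beta\in(0,1)$, $\bar\mu>0$.

*Data.* $x^0$ with $s^0>0$, and $\mu^0\in\mathbb R^m$ with $\mu^0>0$. For $k=0,1,\dots$ perform the following steps.

*Step 1. Direction.* Find $(d^k,\lambda^k)$ such that

$$
Hd^k+A^T\lambda^k=-\nabla f(x^k), \tag{2}
$$

$$
s_i^k\lambda_i^k=\mu_i^k\,a_id^k\quad\forall i\in I. \tag{3}
$$

Stop if $d^k=0$.

*Step 2. Primal update.* With $\min\emptyset=\infty$, let

$$
\bar t^k=\min\Big\{\frac{s_i^k}{a_id^k}: a_id^k>0\Big\},\qquad
t^k=\min\big\{\max\{\beta\bar t^k,\ \bar t^k-\|d^k\|\},\ 1\big\}, \tag{4}
$$

and let $x^{k+1}=x^k+t^kd^k$.

*Step 3. Dual update.* If $\lambda_i^k+s_i^k\le0$ for some $i$, let $\mu^{k+1}=\mu^0$ (a *reset*). If not, let

$$
\mu_i^{k+1}=\min\big\{\max\{\lambda_i^k,\|d^k\|^2\},\ \bar\mu\big\}\quad\forall i\in I. \tag{5}
$$

□

The elementary properties of the iteration are collected in the next lemma, proved in the appendix.

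**Lemma 2.1.** The matrix $H+A^TDA$ is positive definite whenever $D$ is diagonal with positive diagonal entries. Algorithm A is well defined, $s^k>0$ and $\mu^k>0$ for all $k$, and $\{x^k\}$ and $\{\mu^k\}$ are bounded. With $W_k=H+A^T\operatorname{diag}(\mu_i^k/s_i^k)A$,

$$
W_kd^k=-\nabla f(x^k),\qquad f(x^k)-f(x^{k+1})\ge\frac{t^k}{2}\langle d^k,W_kd^k\rangle\ge0. \tag{6}
$$

□

By (3), the numbers $a_id^k$ and $\lambda_i^k$ have the same sign, and the ratios in (4) can be written as

$$
s_i^k/(a_id^k)=\mu_i^k/\lambda_i^k . \tag{7}
$$

## 3 Convergence Analysis

If the algorithm stops at $x^k$, then $\nabla f(x^k)=0$ by (6), so $x^k\in S^*$. From now on we suppose that it does not stop. The notation $u_k=O(v_k)$ means that $\|u_k\|\le Cv_k$ for all large $k$, with $C$ independent of $k$.

### 3.1 Global Convergence

For $x\in S$ let $G(x)=AA^T+\operatorname{diag}(s_i(x))$. Since

$$
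\langle v,G(x)v\rangle=\|A^Tv\|^2+\sum_i s_i(x)v_i^2,
$$

Assumption A3 makes $G(x)$ positive definite. Hence $G(x)^{-1}$ and

$$
\Lambda(x)=-G(x)^{-1}A\nabla f(x)
$$

are continuous on the closed set $S$. Multiplying the first equation in (1) by $A$ and adding the second gives $G(x)\lambda=-A\nabla f(x)$. So a stationary point $x$ has exactly one multiplier vector, namely $\Lambda(x)$.

**Lemma 3.1.** (i) $\lambda^k=\Lambda(x^k)+O(\|d^k\|)$. (ii) If $(x^k,d^k)\to(\hat x,0)$ on an infinite index set $K$, then $\lambda^k\to\Lambda(\hat x)$ on $K$, and $\hat x$ is stationary.

*Proof.* Multiplying (2) by $A$ and adding (3) gives

$$
\lambda^k=\Lambda(x^k)+G(x^k)^{-1}\big(\operatorname{diag}(\mu_i^k)A-AH\big)d^k .
$$

As $\{x^k\}$ and $\{\mu^k\}$ are bounded, (i) follows. For (ii), use (i) and pass to the limit in (2)–(3). □

**Lemma 3.2.** $\Lambda$ takes only finitely many values on the set of stationary points.

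*Proof.* See the appendix. □

Both theorems rest on the following lemma.

**Lemma 3.3.** If $\inf_k\mu_j^k=0$ for some $j\in I$, then $\{x^k\}$ has a limit point $\hat x\in S^*$ with $\Lambda_j(\hat x)=0$.

*Proof.* Since every $\mu_j^k$ is positive and $\{x^k\}$ is bounded, there is an infinite index set $K$ on which $\mu_j^{k+1}\to0$ and $x^k$ tends to some $\hat x$. For large $k\in K$ we have $\mu_j^{k+1}<\min\{\mu_j^0,\bar\mu\}$, so Step 3 gives

$$
\lambda^k+s^k>0,\qquad \mu_j^{k+1}=\max\{\lambda_j^k,\|d^k\|^2\}.
$$

In particular $d^k\to0$ on $K$. By Lemma 3.1(ii), $\hat x$ is stationary, $\Lambda(\hat x)+s(\hat x)\ge0$, and $\Lambda_j(\hat x)\le0$. But $s_i(\hat x)=0$ whenever $\Lambda_i(\hat x)\ne0$, so $\Lambda(\hat x)\ge0$. Hence $\hat x\in S^*$ and $\Lambda_j(\hat x)=0$. □

**Theorem 3.4** (Theorem 3.7 of [1]). Under Assumptions A1–A3, the distance from $x^k$ to $S^*$ tends to zero.

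*Proof.* The sequence $\{x^k\}$ is bounded, and by (6) all its limit points have the same objective value. It therefore suffices to show that one of them is optimal. Suppose that none is.

By Lemma 3.3, all the $\mu_i^k$ are then bounded away from zero. Since $\{s^k\}$ is bounded, there is a $\delta>0$ such that

$$
W_k\succeq H+\delta A^TA\succ0\quad\forall k .
$$

So $\{d^k\}$ is bounded by (6), and $\{\lambda^k\}$ is bounded by Lemma 3.1(i). By (7), the step $t^k\ge\min\{\beta\bar t^k,1\}$ is then bounded away from zero. As $f(x^k)-f(x^{k+1})\to0$, the inequality in (6) yields $d^k\to0$.

Let $\hat x$ be a limit point. It is stationary by Lemma 3.1(ii), but not optimal. So for some $j$ we have $\Lambda_j(\hat x)<0$, and hence $s_j(\hat x)=0$. By Lemma 3.2 we can choose $\theta\in(\Lambda_j(\hat x),0)$ that is not the value of $\Lambda_j$ at any stationary point.

By Lemma 3.1(ii), $\lambda_j^k<\theta$ infinitely often. On the other hand, the positive sequence $\{s_j^k\}$ has $0$ as a limit point, so $s_j^{k+1}<s_j^k$ infinitely often. For each such $k$ we have $a_jd^k>0$, and thus $\lambda_j^k>0>\theta$. Consequently

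$$
\lambda_j^k<\theta\le\lambda_j^{k+1}
$$

for infinitely many $k$. Along a subsequence of these indices, $x^k$ tends to some $x'$. So does $x^{k+1}$, because $d^k\to0$. Lemma 3.1(ii), applied to both subsequences, shows that $x'$ is stationary and $\Lambda_j(x')=\theta$. This contradicts the choice of $\theta$. □

### 3.2 Local Rate of Convergence

Fix a limit point $x^*$ of $\{x^k\}$. By Theorem 3.4 it is a solution, so $\lambda^*:=\Lambda(x^*)\ge0$. The two further assumptions of [1] are as follows.

**Assumption A4.** If $d\ne0$ and $a_id=0$ for all $i\in I(x^*)$, then $\langle d,Hd\rangle>0$.

**Assumption A5.** The multipliers $\lambda_i^*$, $i\in I(x^*)$, are positive.

The coefficient matrix of (2)–(3) is $M(x^k,\mu^k)$, where

$$
M(x,\mu)=\begin{bmatrix}H&A^T\\ \operatorname{diag}(\mu_i)A&-\operatorname{diag}(s_i(x))\end{bmatrix}.
$$

Two standard consequences of the assumptions are verified in the appendix.

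**Lemma 3.5.** Under Assumptions A1–A5, (i) $S^*=\{x^*\}$, and (ii) $M(x^*,\mu)$ is nonsingular whenever $\mu\ge0$ and $\mu_i>0$ for all $i\in I(x^*)$. □

Let

$$
e_k=\|x^k-x^*\|,\qquad \epsilon_k=\|(x^k,\mu^k)-(x^*,\lambda^*)\|\ \ge e_k .
$$

**Theorem 3.6** (contains Theorem 3.11 of [1]). Suppose that Assumptions A1–A5 hold and that $\lambda_i^*\le\bar\mu$ for all $i\in I$. Then $\epsilon_k\to0$ and

$$
\epsilon_{k+1}=O(e_k\epsilon_k).
$$

In particular, $(x^k,\mu^k)\to(x^*,\lambda^*)$ Q-quadratically, and $x^k\to x^*$ Q-superlinearly.

*Proof.* The sequence $\{\epsilon_k\}$ is bounded, and $e_k\to0$ by Theorem 3.4 and Lemma 3.5(i). So only the displayed estimate needs proof. We start from the identity

$$
M(x^k,\mu^k)\begin{pmatrix}x^k+d^k-x^*\\ \lambda^k-\lambda^*\end{pmatrix}
=\begin{pmatrix}0\\ \operatorname{diag}(\mu_i^k-\lambda_i^*)\,A(x^k-x^*)\end{pmatrix}. \tag{8}
$$

Its first block is (2) minus the first equation in (1) at $x^*$. By (3), row $i$ of the second block on the left equals $\mu_i^ka_i(x^k-x^*)+s_i^k\lambda_i^*$. This agrees with the right side because

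$$
s_i^k\lambda_i^*=(s_i^k-s_i(x^*))\lambda_i^*=-\lambda_i^*a_i(x^k-x^*).
$$

Since $x^*$ is the only limit point of $\{x^k\}$, Lemma 3.3 and Assumption A5 give $\inf_k\mu_i^k>0$ for $i\in I(x^*)$. By Lemma 3.5(ii), every limit point of the bounded sequence $\{M(x^k,\mu^k)\}$ is then nonsingular. Hence $M(x^k,\mu^k)^{-1}=O(1)$, and (8) yields

$$
\|x^k+d^k-x^*\|+\|\lambda^k-\lambda^*\|=O(e_k\epsilon_k). \tag{9}
$$

In particular $d^k=O(e_k)$ and $\lambda^k\to\lambda^*$. It remains to check that the two updates preserve the bound (9).

*Dual update.* By Assumption A5, $\lambda^k+s^k\to\lambda^*+s(x^*)>0$, so (5) is used for all large $k$. Comparing (5) with $\lambda_i^*=\min\{\max\{\lambda_i^*,0\},\bar\mu\}$ gives

$$
|\mu_i^{k+1}-\lambda_i^*|\le|\lambda_i^k-\lambda_i^*|+\|d^k\|^2=O(e_k\epsilon_k).
$$

*Primal update.* Consider the ratios that define $\bar t^k$ in (4). Those with $i\notin I(x^*)$ exceed $1$ for large $k$, since $s_i(x^*)>0$ and $d^k\to0$. By (7), those with $i\in I(x^*)$ equal $1+O(\epsilon_k)$, since $\mu_i^k-\lambda_i^k=O(\epsilon_k)$ and $\lambda_i^k\to\lambda_i^*>0$. As $\min\{\bar t^k-\|d^k\|,1\}\le t^k\le1$, we get $1-t^k=O(\epsilon_k)$. Therefore

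$$
x^{k+1}-x^*=(x^k+d^k-x^*)-(1-t^k)d^k=O(e_k\epsilon_k).\qquad\square
$$

## 4 Discussion

The two theorems of [1] have been obtained, under their original assumptions, from five short lemmas in place of fifteen lemmas and propositions. The saving has three sources. First, bounding the dual iterates from below at the outset removes the nested subsequence arguments (Lemmas A.2, 3.3 and 3.5 and Proposition 3.4 of [1]). Second, the crossing argument concerns a single real sequence, so the structure of the limit set is never examined (Lemmas A.4, A.5 and 3.6 of [1]). Third, identity (8) gives (9) before $\mu^k$ is known to be near $\lambda^*$. Convergence of the dual iterates and its rate thus come from the same estimate, and neither a separate convergence proof nor a perturbation result for Newton's method is needed (Lemma 3.9 and Proposition 3.10 of [1]).

Assumption A3 is used in both parts of the analysis, and no claim is made about problems that violate it.

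## 5 Appendix: Proof of Some Results

**Proof of Lemma 2.1.** No $v\ne0$ satisfies

$$
Hv=0,\qquad Av\le0,\qquad\langle c,v\rangle\le0, \tag{10}
$$

since otherwise the ray from any solution in the direction $v$ would lie in $S^*$, contrary to Assumption A2. This has two consequences. First, if $\langle v,(H+A^TDA)v\rangle=0$, then $Hv=0$ and $Av=0$, so $v$ or $-v$ satisfies (10), and $v=0$. Second, the closed convex set $\{x\in S:f(x)\le f(x^0)\}$ is bounded. Otherwise it would contain a ray, and the direction of a feasible ray on which $f$ is bounded above satisfies (10).

Now let $s^k>0$ and $\mu^k>0$. Eliminating $\lambda^k$ by means of (3) turns (2) into $W_kd^k=-\nabla f(x^k)$, so Step 1 has a unique solution. If $d^k\ne0$, then $0<t^k<\bar t^k$, which gives $s^{k+1}>0$. Also $0<\mu_i^{k+1}\le\max\{\mu_i^0,\bar\mu\}$ for all $i$. Finally, since $H\preceq W_k$ and $t^k\le1$,

$$
f(x^k)-f(x^{k+1})=t^k\langle d^k,W_kd^k\rangle-\frac{(t^k)^2}{2}\langle d^k,Hd^k\rangle\ge\frac{t^k}{2}\langle d^k,W_kd^k\rangle .
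$$

By induction these statements hold for all $k$, and $\{x^k\}$ stays in the bounded set above. □

**Proof of Lemma 3.2.** There are finitely many active sets. So it suffices to show that stationary points $x,x'$ with $I(x)=I(x')$ have the same multiplier vector. Let $w=x-x'$ and $v=\Lambda(x)-\Lambda(x')$. Then $Hw=-A^Tv$, with $a_iw=0$ for $i\in I(x)$ and $v_i=0$ for $i\notin I(x)$. Hence $\langle w,Hw\rangle=-\langle Aw,v\rangle=0$, so $A^Tv=-Hw=0$. Assumption A3 gives $v=0$. □

**Proof of Lemma 3.5.** (i) Let $x\in S^*$ and $w=x-x^*$. By (1) at $x^*$,

$$
0=f(x)-f(x^*)=\langle\lambda^*,s(x)\rangle+\tfrac12\langle w,Hw\rangle .
$$

Both terms are nonnegative, so both vanish. Assumption A5 gives $a_iw=0$ for $i\in I(x^*)$, and Assumption A4 then gives $w=0$.

(ii) Let $(w,v)$ be in the nullspace of $M(x^*,\mu)$. The second block row gives $a_iw=0$ for $i\in I(x^*)$, and $v_i=\mu_ia_iw/s_i(x^*)$ for $i\notin I(x^*)$. The first block row then gives

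$$
0=\langle w,Hw+A^Tv\rangle=\langle w,Hw\rangle+\sum_{i\notin I(x^*)}\frac{\mu_i(a_iw)^2}{s_i(x^*)} .
$$

By Assumption A4, $w=0$. Thus $A^Tv=0$ and $v$ vanishes outside $I(x^*)$, so $v=0$ by Assumption A3. □
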